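# Sharp limits for combining sorting levels in the bubble sort test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bubble sort test of Bisewski, Jansen and Nazarathy stops bubble sort at a chosen sorting level and compares the frontier of the data with its limit. Its authors asked whether several levels can be combined into a more powerful test. We determine how much can be gained, for a continuous null distribution and independent alternatives measured in the sequential Kolmogorov distance. With $n$ observations and $m$ levels, the smallest uniformly detectable distance has order $m^{-2}+n^{-1/3}$ if the test uses the bubble sort statistics. It has order $m^{-2}+n^{-1/2}$ if the test uses the whole empirical bubble sort curves. Levels may be chosen adaptively and at random. Thus no combination of the statistics, even over all levels, attains the rate $n^{-1/2}$ available from the raw data, whereas order $n^{1/4}$ curves are necessary and sufficient. When $m\to\infty$ and the term $m^{-2}$ dominates, the threshold for consistent testing is asymptotically $3/(2m^2)$ in both cases.

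## 1 Introduction

A data set can fail to be a random sample because of the order of its values, even when their overall distribution is correct. For a continuous cdf $F_0$, consider the hypotheses

$$H_0:\ X_1,\dots,X_n\ \text{are iid with cdf }F_0,\qquad\text{vs.}\qquad H_1:\ \text{otherwise}.$$

The Kolmogorov–Smirnov (KS) test ignores order. Bisewski, Jansen and Nazarathy [1] make it sensitive to order by partial sorting. Given a *sorting level* $\beta\in(0,1]$, they run $k$ left-to-right passes of bubble sort, where $k$ is the nearest integer to $\beta n$. The ecdf of the running maximum of the result is the *empirical bubble sort curve* $\hat B_n^\beta$. Its limit under $H_0$ and the *bubble sort statistic* are

$$B_0^\beta=\min\Big\{\frac{\beta}{1-F_0},1\Big\}-\min\{\beta,1-F_0\},\qquad \hat D_n^\beta=\sqrt n\,\sup_x\big|\hat B_n^\beta(x)-B_0^\beta(x)\big|.$$

They find the limiting null law of $\hat D_n^\beta$. In their experiments the power depends strongly on $\beta$, and they close by asking whether statistics at several levels can be combined.

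One level certainly has blind spots. Take an iid sample and $\beta=1/4$, and permute in any way the observations that exceed the median of $F_0$ and lie in the first $0.4n$ positions. With probability tending to one, the curve does not change at all (Lemma 6.1). Further levels shrink the blind spots, and we determine exactly how fast. We measure departures from $H_0$ by the distance underlying the sequential KS test, which compares every initial segment of the data with $F_0$. From the raw data one can detect distances of order $n^{-1/2}$.

Two effects limit what partial sorting can do. The first is geometric. Plot the relative position $t$ of each observation against $p=1-F_0(x)$. The level $\beta$ inspects the bivariate ecdf of this plot along the hyperbola $tp=\beta$. Interpolation between $m$ hyperbolas suggests a resolution of $1/m$. The true resolution is $3/(2m^2)$, because the jumps of a curve also reveal how the ecdf changes across the hyperbola.

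The second effect comes from reducing a curve to its statistic. Roughly speaking, the noise in $\hat B_n^\beta$ peaks near $p=\beta$, with height $(n\beta)^{-1/2}$. A change among the lower values in the first $\beta n$ positions moves a different part of the curve, by at most order $\beta$. When $\beta\ll n^{-1/3}$ the supremum does not register this change. We show that it can be hidden from all levels simultaneously.

We now mention related work. Defant [4] computes the limit shape of a partially bubble sorted permutation for any limiting input, extending a frontier formula of DiFranco; see also [9]. These are first order results and do not address testing. The sequential empirical process is classical [2], and its supremum is an analogue of the discrepancy of a permutation [3]. Tankov [12] bounds a copula whose values are known on a given set. Those bounds are of first order in the distance to the set, while we need second order bounds. We use the minimax framework of [6]. Our tests also have a worst-case guarantee of the kind studied as quality control in [7]. Our lower bounds use the principle that independent observations resemble iid ones once their order is forgotten, which is developed in [5, 11]. We know of no earlier minimax bounds for the bubble sort test.

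Section 2 describes two test procedures and Section 3 states the results. Sections 4 and 5 analyze the procedures. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 The Test Procedures

Put $U_i=1-F_0(X_i)$, and regard all curves as functions of $p=1-F_0(x)\in[0,1]$. A *sample* is a vector of distinct values $U_1,\dots,U_n\in(0,1)$. For $0\le j\le n$ define

$$H(j,p)=\#\{i\le j:U_i<p\},\qquad \Delta_n=\frac1n\sup_{j,p}|H(j,p)-jp|.$$

Thus $\sqrt n\,\Delta_n$ is the sequential KS statistic.

Let $R_k=\{i:H(i,U_i)\le k\}$. These are the positions of the observations preceded by at most $k$ larger ones. Define

$$L_k(j,p)=\#\{i\in R_k:i\le j\}-\#\{i\in R_k:U_i\ge p\},\qquad \tau_b(w)=b+b\log(w/b).$$

Note that $\tau_b(w)\le w$. Both procedures have a parameter $A\ge4$ that controls the type I error.

**The curve test** uses $m$ curves. Lemma 4.1 shows that they determine its outcome.

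1. **Partial sorting:** Record the curves at the levels $\beta_l=(l/m)^2$, $1\le l\le m$. Let $k_l$ be the corresponding numbers of passes, and put $\delta=A/\sqrt n$.
2. **Distribution:** Check that $|H(n,p)-np|\le n\delta$ for all $p$.
3. **Order:** For each $l<m$ with $\beta_l\ge2\delta$, put $b=\beta_l-\delta$ and check that
$$H(j,p)\le k_l\quad\text{if } jp\le nb,\qquad L_{k_l}(j,p)\ge n\tau_b(jp/n)-6n\delta\quad\text{if } jp\ge n\beta_l/8.$$
4. **Test conclusion:** Reject $H_0$ if any check fails.

**The statistic test** uses at most $m$ statistics, where $m\ge2$.

1. **Random shift:** Put $M=\min\{m-1,\lfloor n^{1/6}\rfloor\}$ and draw $\xi$ uniformly from $(0,1)$.
2. **Partial sorting:** Compute $\hat D_n^\beta$ at the levels $\min\{1,(l+\xi)^2/M^2\}$, $0\le l\le M$.
3. **Test conclusion:** Reject $H_0$ if any of these statistics exceeds $AM$.

## 3 Main Results

Write $P_0$ for the null law. An *alternative* is a law $P$ under which the $X_i$ are independent, with cdfs $F_i$ that are absolutely continuous with respect to $F_0$. Its sequential Kolmogorov distance from $P_0$ is

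$$\rho(P)=\max_{j\le n}\,\sup_x\Big|\frac1n\sum_{i\le j}\big(F_i(x)-F_0(x)\big)\Big|.$$

The *risk* of a test at distance $\varepsilon$ is $P_0(\text{reject})+\sup_{\rho(P)\ge\varepsilon}P(\text{accept})$, where an empty supremum is zero.

A *test with $m$ curves* chooses $m$ levels one after another, observes $\hat B_n^\beta$ at each, and then decides. Its choices and its decision may be arbitrary measurable functions of what it has seen and of independent randomness. A *test with $m$ statistics* observes only $\hat D_n^\beta$ at each chosen level. If $m=\infty$, all levels in $(0,1]$ are observed.

Let $\varepsilon^B_\alpha(n,m)$ be the infimum of the distances at which some test with $m$ curves has risk at most $\alpha$. Define $\varepsilon^D_\alpha(n,m)$ likewise for statistics. Clearly $\varepsilon^B_\alpha\le\varepsilon^D_\alpha\le1$. Below, $c_\alpha$ and $C_\alpha$ are positive constants depending only on $\alpha\in(0,1)$, and $C$ denotes an absolute constant.

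The first theorem describes the best possible combination of bubble sort statistics.

**Theorem 3.1.** *For all $n\ge1$ and $1\le m\le\infty$,*
$$c_\alpha\big(m^{-2}+n^{-1/3}\big)\le\varepsilon^D_\alpha(n,m)\le C_\alpha\big(m^{-2}+n^{-1/3}\big).$$

So the rate stops improving at order $n^{1/6}$ levels. Keeping the curves removes this barrier.

**Theorem 3.2.** *For all $n\ge1$ and $1\le m\le\infty$,*
$$c_\alpha\big(m^{-2}+n^{-1/2}\big)\le\varepsilon^B_\alpha(n,m)\le C_\alpha\big(m^{-2}+n^{-1/2}\big).$$

The next theorem identifies the constant in front of $m^{-2}$.

**Theorem 3.3.** *(a) For all $n$, with $m\ge1$ and $m\ge2$ respectively,*
$$\varepsilon^B_\alpha(n,m)\le\frac{3}{2m^2}+C_\alpha n^{-1/2},\qquad \varepsilon^D_\alpha(n,m)\le\frac{3}{2(m-1)^2}+C_\alpha n^{-1/3}.$$

*(b) For every $c<3/2$ there is $\alpha>0$ such that, if $m\to\infty$ and $m=o(n^{1/4})$, then $\varepsilon^B_\alpha(n,m)\ge c/m^2$ for all large $n$.*

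Suppose that $m\to\infty$, with $m=o(n^{1/4})$ for curves or $m=o(n^{1/6})$ for statistics. It follows that the optimal risk at distance $c/m^2$ tends to zero if $c>3/2$, and stays bounded away from zero if $c<3/2$.

The upper bounds come from a statement about individual samples, which therefore also applies to dependent data. Its two parts are proved in Sections 4 and 5.

**Proposition 3.4.** *(i) The curve test has type I error at most $C/A$. It rejects every sample with $\Delta_n>3/(2m^2)+33A/\sqrt n$.*

*(ii) The statistic test has type I error at most $C/\sqrt A$. For each $\sigma\in(0,1)$ there is $C_\sigma$ such that every sample with $\Delta_n>3/(2M^2)+C_\sigma AM/\sqrt n$ is accepted with probability less than $\sigma$ over the shift.*

Apply Chebyshev's inequality to $H(j,p)$ at a pair where $\rho(P)$ is attained. This gives
$$P\big(\Delta_n\le\rho(P)-z/\sqrt n\big)\le1/(4z^2).$$
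Also $M/\sqrt n\le n^{-1/3}$ and $M^{-2}\le(m-1)^{-2}+4n^{-1/3}$. Taking $A$ and $z$ large and $\sigma$ small yields Theorem 3.3(a), and hence the upper bounds in Theorems 3.1 and 3.2.

## 4 Analyzing the Curve Test

We first identify the information in one curve. We then prove a deterministic bound on $\Delta_n$ that serves for both procedures, and deduce Proposition 3.4(i).

### 4.1 What a curve reveals

Let $J_k(p)=\max\{j\le n:H(j,p)\le k\}$. Formula (4.1) of [1] can be written as

$$n\hat B_n^\beta(p)=J_k(p)-H(J_k(p),p)=J_k(p)-\min\{k,H(n,p)\}.\tag{1}$$

Indeed, bubble sort commutes with thresholding, and a pass over a binary array moves its first 1 to the end. So $n\hat B_n^\beta(p)$ counts the zeros of $(\mathbf 1\{U_i<p\})_{i\le n}$ that are preceded by at most $k$ ones.

**Lemma 4.1.** *The curve after $k$ passes determines the function $L_k$ and the set $\{(j,p):H(j,p)\le k\}$. Moreover $L_k\le H$.*

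*Proof.* By (1), $J_k=\min\{n,k+n\hat B_n^\beta\}$. This determines the stated set. It also determines $\min\{k,H(n,\cdot)\}$, and hence the $k$ smallest $U_i$.

For $j>k$ let $V_j$ be the $(k+1)$-th smallest of $U_1,\dots,U_j$. The curve determines $V_j$, since $V_j\ge p$ if and only if $H(j,p)\le k$. The set $R_k$ consists of the indices $i\le k+1$ and those with $V_i<V_{i-1}$, so it is determined too.

The values $U_i$ with $i\in R_k$ are those that at some time belong to the $k+1$ smallest seen so far. A value leaves this list only from its last place. These values are therefore the $V_j$ together with the $k$ smallest $U_i$. Knowing the positions and the unordered values, we know $L_k$. Finally,

$$L_k(j,p)=\#\{i\in R_k:i\le j,\ U_i<p\}-\#\{i\in R_k:i>j,\ U_i\ge p\}\le H(j,p).\tag{2}$$
∎

### 4.2 A second order bound

Define a measure on $[0,\infty)^2$ as follows. Spread mass $1/n$ evenly over each segment $((i-1)/n,i/n]\times\{U_i\}$, and add Lebesgue measure outside the unit square. Let $h(t,p)$ be the mass of $[0,t]\times[0,p)$, and put $f(t,p)=h(t,p)-tp$.

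Then $nh(j/n,p)=H(j,p)$ for $p\le1$. The function $f$ is continuous in $t$, and
$$f(t,p)=f(t\wedge1,p\wedge1),\qquad f(t,1)=0.$$
Since rectangles have nonnegative mass,

$$h(t',p')-h(t,p')\ge h(t',p)-h(t,p)\qquad\text{if }(t'-t)(p'-p)\ge0.\tag{3}$$

**Lemma 4.2.** *Let $0=b_0<b_1<\dots<b_K$, with $b_K\ge1$ and $(\sqrt{b_l}-\sqrt{b_{l-1}})^2\le\lambda$ for all $l$. Suppose that, for some $\gamma\ge0$,*

*(a) $h(t,p)\le b_l+\gamma$ whenever $tp=b_l$ and $1\le l\le K$;*

*(b) $h(t,p)\ge\max\{\tau_{b_l}(tp),\tau_{b_{l+1}}(tp)\}-\gamma$ whenever $b_l\le tp\le b_{l+1}$ and $1\le l<K$.*

*Then $\Delta_n\le\frac32\lambda+3\gamma$.*

*Proof.* We first show that for $0<b\le w\le b'$,

$$w-\max\{\tau_b(w),\tau_{b'}(w)\}\le\tfrac12\big(\sqrt{b'}-\sqrt b\big)^2.\tag{4}$$

By homogeneity take $w=1$, $\sqrt b=1-x$ and $\sqrt{b'}=1+y$. The function
$$\chi(z)=1-\tau_{(1+z)^2}(1)=1-(1+z)^2+2(1+z)^2\log(1+z)$$
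has negative fourth derivative. Taylor's theorem gives $\chi(z)\le2z^2+\frac23z^3\le2(z+z^2/6)^2$. So the left side of (4) is at most $2\min\{x-x^2/6,\ y+y^2/6\}^2$. The minimum is at most $(x+y)/2$: use the first entry if $x\le y$, and the average of the entries otherwise. This proves (4).

If $tp\le b_1$, then $0\le h(t,p)\le b_1+\gamma$ by monotonicity, so $|f(t,p)|\le\lambda+\gamma$.

Now let $b_l\le tp\le b_{l+1}$ with $l\ge1$. By (b) and (4), $f\ge-\lambda/2-\gamma$ throughout this band. Put $t'=b_l/p\le t$ and $p'=b_{l+1}/t\ge p$. The point $(t',p')$ lies in the same band, and
$$(t-t')(p'-p)=b_l+b_{l+1}-tp-\frac{b_lb_{l+1}}{tp}\le\lambda.$$
Hence (3) and (a) give
$$f(t,p)\le f(t',p)+f(t,p')-f(t',p')+(t-t')(p'-p)\le\tfrac32\lambda+3\gamma.\qquad∎$$

### 4.3 Proof of Proposition 3.4(i)

*Accepted samples.* We may assume $\delta\le1/2$, since $\Delta_n\le1$. Apply Lemma 4.2 to the numbers $b=\beta_l-\delta$ of Step 3, followed by the number $1$.

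The first of these numbers is at most $\max\{m^{-2},8\delta\}$, because consecutive levels have ratio at most 4. The gap in square roots following $\beta_l-\delta$ is at most $1/m+\delta/\sqrt{\beta_l}$, whose square is at most $m^{-2}+3\delta$. So we may take $\lambda=m^{-2}+8\delta$.

We verify (a) and (b) with $\gamma=7\delta$. If $t\ge1$ or $p\ge1$, then Step 2 gives $|f|\le\delta$, and both conditions hold. Let $t,p<1$. For the number $1$, inequality (3) and Step 2 give
$$h(t,p)\ge t+p-1-\delta\ge\tau_1(tp)-\delta.$$
For $b=\beta_l-\delta$ we use
$$H(\lceil nt\rceil,p)-1\le nh(t,p)\le H(\lfloor nt\rfloor,p)+1.$$
Since $n\delta\ge4$, the first check of Step 3 gives (a). The second check and $L_k\le H$ give (b), because the relevant bands lie in $\{tp\ge\beta_l/8\}$. Thus $\Delta_n\le3/(2m^2)+33\delta$.

*Type I error.* Consider the sets $\{(t,u)\in R:tu\le b\}$, where $b>0$ and $R=(j'/n,j/n]\times[p,p')\subset[0,1]^2$. They form a class of finite Vapnik–Chervonenkis dimension. For $n$ independent points, not necessarily identically distributed, the expected maximal deviation of the counts from their means over such a class is $O(\sqrt n)$; see [8, Sections 4 and 7].

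Apply this to the points $(i/n,U_i)$. Under $P_0$ each mean count is a monotone Riemann sum, within 1 of $n$ times the area. In particular,

$$\mathbb E_0\Delta_n\le C/\sqrt n.\tag{5}$$

With probability at least $1-C/A$, all counts are within $n\delta/2$ of $n$ times the area. On this event Step 2 and the first check of Step 3 succeed. Also $|H(i,U_i)-iU_i|\le n\delta/2$, so
$$\{i:iU_i\le nb\}\subset R_{k_l}\subset\{i:iU_i\le n(b+2\delta)\}.$$

Let $w=jp/n\ge\beta_l/8$. Let $a^-(b)$ and $a^+(b)$ be the areas of the parts of $\{(t,u)\in[0,\infty)^2:tu\le b\}$ to the southwest and northeast of $(j/n,p)$. Integration gives
$$a^-(b)-a^+(b)=\tau_b(w),\qquad \frac{d}{db}a^+(b)=\log^+(b/w).$$
Since $(b+2\delta)/w\le12$, the identity in (2) yields
$$\frac1nL_{k_l}(j,p)\ge a^-(b)-a^+(b+2\delta)-\delta\ge\tau_b(w)-2\delta\log12-\delta\ge\tau_b(w)-6\delta.$$
So the second check succeeds as well. ∎

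## 5 Analyzing the Statistic Test

A statistic does not reveal the jumps of its curve. To prove Proposition 3.4(ii), we instead obtain condition (b) of Lemma 4.2 from nearby hyperbolas.

### 5.1 Preliminary estimates

Under $P_0$, extend $U_1,\dots,U_n$ to an infinite iid sequence. As in [1], let $I_k(p)$ be the position of the $k$-th value below $p$. It is a sum of $k$ independent geometric variables, and $J_k(p)=\min\{n,I_{k+1}(p)-1\}$.

**Lemma 5.1.** *For all $n$ and $\beta\in(0,1]$, $\mathbb E_0(\hat D_n^\beta)^4\le C\beta^{-2}$.*

*Proof.* Since $\hat D_n^\beta\le\sqrt n$, we may assume $\beta n\ge1$. Put $Y(p)=I_{k+1}(p)-(k+1)/p$.

Condition on $I_{k+1}(p)$ and on $\max\{U_i,p\}$ for $i\le I_{k+1}(p)$. This information increases as $p$ decreases. Conditionally, the $k+1$ values below $p$ are iid uniform on $(0,p)$, and the later observations are iid uniform on $(0,1)$. Lowering $p$ to $p'$ loses on average $(k+1)(1-p'/p)$ of these values, and each replacement takes on average $1/p'$ further observations. Hence $Y$ is a martingale as $p$ decreases. Doob's inequality gives
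$$\mathbb E_0\sup_{p\ge\beta}Y(p)^4\le C(k+1)^2\beta^{-4}\le Cn^2\beta^{-2}.$$

The quantity $|J_k(p)-\min\{n,\beta n/p\}|$ is at most $|Y(p)|+3/(2\beta)$ for $p\ge\beta$. For $p<\beta$ it is at most its value at $\beta$. By (1),
$$\sqrt n\,\hat D_n^\beta\le\sup_{p\ge\beta}|Y(p)|+\frac2\beta+\sup_p|H(n,p)-np|.$$
Here $1/\beta\le\sqrt{n/\beta}$. The last term has fourth moment $O(n^2)$ by the Dvoretzky–Kiefer–Wolfowitz inequality. ∎

Call $\beta>0$ *$\delta$-good* if $|f|\le\delta$ on the hyperbola $tp=\beta$. The set of $\delta$-good numbers is closed in $(0,\infty)$, because $f$ is continuous in $t$.

**Lemma 5.2.** *Every $\beta>0$ is $\delta$-good with $\delta=n^{-1/2}\hat D_n^{\beta\wedge1}+2/n$.*

*Proof.* Let $tp=\beta$. We may assume $p<1$, since otherwise $f(t,p)=0$. If $\beta>1$, then $f(t,p)=f(1,p)$, which is bounded in absolute value by $n^{-1/2}\hat D_n^1$.

Let $\beta\le1$, $s=t\wedge1$ and $j=\lfloor ns\rfloor$. Then $B_0^\beta(p)=s(1-p)$. We use (1) and the monotonicity of $i\mapsto i-H(i,p)$.

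If $H(j,p)>k$, then $J_k(p)<j$, and
$$0<H(j,p)-nsp\le n\big(B_0^\beta(p)-\hat B_n^\beta(p)\big).$$
If $H(j,p)\le k$ and $t\le1$, then $J_k(p)\ge j$, and
$$-\tfrac12\le nsp-H(j,p)\le n\big(\hat B_n^\beta(p)-B_0^\beta(p)\big)+1.$$
In the remaining case $J_k(p)=j=n$, and $nsp-H(j,p)=n(\hat B_n^\beta(p)-B_0^\beta(p))$. The claim follows since $|nh(s,p)-H(j,p)|\le1$. ∎

**Lemma 5.3.** *Let $s_1,\dots,s_N$ be all nonnegative or all nonpositive. Suppose that $b,be^{s_1},\dots,be^{s_N}$ are $\delta$-good. If $tp=be^{s_1+\dots+s_N}$, then $h(t,p)\ge\tau_b(tp)-(2N+1)\delta$.*

*Proof.* Put $t_i=(b/p)e^{s_1+\dots+s_i}$ and $p_i=b/t_i$. Then $t_N=t$ and $(t_i-t_{i-1})(p-p_{i-1})\ge0$. By (3),
$$h(t_i,p)-h(t_{i-1},p)\ge h(t_i,p_{i-1})-h(t_{i-1},p_{i-1})\ge b(e^{s_i}-1)-2\delta\ge bs_i-2\delta.$$
Sum over $i$ and add $h(t_0,p)\ge b-\delta$. ∎

### 5.2 Proof of Proposition 3.4(ii)

For each fixed $\xi\ge A^{-1/2}$, Lemma 5.1 and a union bound show that the type I error is at most
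$$CA^{-4}\Big(1+\sum_{l\ge0}(l+\xi)^{-4}\Big)\le CA^{-2}.$$
Smaller shifts have probability $A^{-1/2}$. This proves the first claim.

Now fix a sample that is accepted with probability at least $\sigma$. Let $E\subset\mathbb R$ be the 1-periodic extension of the set of accepting shifts, and put $\delta=2AM/\sqrt n$. By Lemma 5.2, $(x/M)^2$ is $\delta$-good for every $x\in E\cap(0,M+1)$.

*Choosing a shift.* We use the maximal ergodic inequality [13] for rotation of the circle. For a measurable 1-periodic set $F$, it states that the points $\xi\in(0,1)$ such that $F$ fills more than a fraction $\theta$ of some interval $[\xi,\xi+r]$ have measure at most $|F\cap(0,1)|/\theta$.

Take $F=E^c$ and $\theta=1-\sigma/3$. By Lebesgue's density theorem, the exceptional points include almost all of $F\cap(0,1)$. Those in $E$ therefore have measure at most $(1-\sigma)(1/\theta-1)\le\sigma/3$. The same holds for intervals $[\xi-r,\xi]$.

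A subset of $E\cap(0,1)$ of measure at least $\sigma/3$ remains. So there is $\xi\in E\cap[\sigma/4,1)$ such that $E$ fills at least a fraction $\sigma/3$ of every interval with endpoint $\xi$. Put $b_l=(l-1+\xi)^2/M^2$ for $1\le l\le M+1$. These numbers are $\delta$-good.

*Adding good steps.* Fix $b_l$ and a positive neighbour $b_{l\pm1}$. Put $T=|\log(b_{l\pm1}/b_l)|$ and
$$S=\{s\in[0,T]:b_le^{\pm s}\text{ is }\delta\text{-good}\}.$$
This set is closed and contains 0. For a closed set $S'\subset[0,\infty)$ containing 0, write
$$d(S')=\inf_{0<y\le T}|S'\cap[0,y]|/y.$$
On a unit interval contained in $[\xi,\infty)$, the derivative of $\log x$ varies by a factor of at most $(1+\xi)/\xi\le5/\sigma$. Hence $d(S)\ge\sigma^2/15$.

We now use Schnirelmann's argument [10]. Each component of $[0,y]\setminus S'$ has its left endpoint in $S'$, so $S'+S$ covers at least a fraction $d(S)$ of it. Therefore
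$$1-d(S'+S)\le(1-d(S'))(1-d(S)).$$
For some $N$ depending only on $\sigma$, the $N$-fold sumset $S_N$ of $S$ thus has $d(S_N)>1/2$. Then $S_N$ meets $y-S_N$ for every $y\in[0,T]$. So every such $y$ is a sum of $2N$ elements of $S$.

By Lemma 5.3, the hypotheses of Lemma 4.2 hold with $\lambda=M^{-2}$ and $\gamma=(4N+1)\delta$. This gives the required bound on $\Delta_n$. ∎

**Remark 5.4.** Fixed levels also attain the order in Theorem 3.1. Let $m\ge5$, $M=\min\{\lfloor m/5\rfloor,\lfloor n^{1/6}\rfloor\}$ and $b_l=(l/M)^2$. For $1\le l\le M$ use the five levels $b_l$, $b_l\exp(\pm l^{-2})$ and $b_l\exp(\pm l^{-3/2})$, capped at 1. Reject if a statistic in group $l$ exceeds $AM/\sqrt l$. By Lemma 5.1 the type I error is at most $CA^{-4}\sum l^{-2}$.

If $b_le^y$ lies between $b_l$ and a positive neighbour, then $|y|\le4/l$. So some $y'\in(y-l^{-2},y]$ is a sum of at most $6\sqrt l$ steps of one sign from $\{\pm l^{-2},\pm l^{-3/2}\}$. On acceptance, Lemmas 5.2 and 5.3 and the monotonicity of $h$ give the hypotheses of Lemma 4.2 with $\lambda=M^{-2}$ and $\gamma=M^{-2}+CAM/\sqrt n$.

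## 6 The Lower Bounds

We perturb the null law on a small region. We show that most levels cannot see a rearrangement of the data in that region, and that the perturbation is hard to detect without seeing such rearrangements.

### 6.1 Invisible rearrangements

Let $Q\subset\{1,\dots,n\}\times(0,1)$, and suppose that $W\le iu\le W'$ for all $(i,u)\in Q$, where $0\le W<W'$. Call two samples *equivalent* if they have the same set of indices $i$ with $(i,U_i)\in Q$, and differ only by a permutation of the values at these indices. A function or event is *invariant* if it depends only on the equivalence class.

Put $d=n^{3/5}$ and $\mathcal K=[W-d,W'+d]$. Let $G$ be the event that $|H(j,p)-jp|\le d$ whenever $jp\notin(W,W')$. It contains $G_0=\{n\Delta_n\le d\}$, and $P_0(G_0)\to1$ by (5).

**Lemma 6.1.** *The event $G$ is invariant. Equivalent samples in $G$ have the same curve after $k$ passes for every $k\notin\mathcal K$.*

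*Proof.* If $jp\le W$, the quadrant $\{i\le j,\ u<p\}$ misses $Q$. If $jp\ge W'$, the quadrant $\{i>j,\ u\ge p\}$ misses $Q$, and its count is $n-j-H(n,p)+H(j,p)$. Since $H(n,\cdot)$ is invariant, $H(j,p)$ is invariant in both cases. Hence so is $G$.

On $G$, monotonicity in $p$ and $H(j,p)\le j$ show that $H(j,p)\in\mathcal K$ whenever $jp\in(W,W')$. So for $k\notin\mathcal K$ the set $\{H\le k\}$ is the same for equivalent samples. Now use (1). ∎

### 6.2 The alternatives

Let $e_{r,s}$ be the indicator of $(r,s)\in\mathbb Z^2$. For an integer $q\ge1$ define

$$\begin{aligned}g={}&\sum_{j=1}^q\sum_{r=1-2q}^{q}\big(e_{r,1-r}+e_{r+j,1-r-j}-e_{r,1-r-j}-e_{r+j,1-r}\big)\\&+2q\sum_{r=1}^q\big(e_{r,q+1-r}+e_{1-r,r-q}-e_{r,1-r}-e_{1-r,r}\big).\end{aligned}$$

The first sum collects the mass of a strip on its central antidiagonal. The second moves the middle part of this mass to the two edges of the strip.

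All row and column sums of $g$ vanish. Its support lies in $\{1-2q\le r,s\le2q,\ |r+s-1|\le q\}$. The negative terms of the first sum occupy distinct sites. Those of the second occupy the sites $(r,1-r)$ with $1-q\le r\le q$, where the first sum equals $2q$. Hence $g\ge-1$. Finally,
$$\sum_{r,s\le0}g(r,s)=-\frac{q(q+1)}2+2q^2=\frac{3q^2-q}2.$$

Given positive integers $j_0,a$ and positive reals $p_0,v$, associate with $(r,s)$ the cell
$$\{i:j_0+(r-1)a<i\le j_0+ra\}\times[p_0+(s-1)v,\ p_0+sv).$$
Let $Q$ be the union of the $N$ cells where $g\ne0$. Our parameters will always place $Q$ inside $\{1,\dots,n\}\times(0,1)$.

For $\theta\in(0,1)$, let $P$ make the $U_i$ independent. The density of $U_i$ at $u$ is $1+\theta g(r,s)$ if $(i,u)$ lies in cell $(r,s)$. These are densities because the row sums vanish. Their average is uniform because the column sums vanish. Evaluation at $(j_0,p_0)$ gives

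$$\rho(P)\ge\theta\,\frac{3q^2-q}{2}\,\frac{av}{n}.\tag{6}$$

The next lemma is in the spirit of the bounds for permutation mixtures in [5, 11]. We prove the form we need directly.

**Lemma 6.2.** *Fix $q$ and $\theta,\eta\in(0,1)$, and put $\kappa=\exp\{-N^2\theta/(\eta(1-\theta))\}$. If $\mu=av$ is large enough in terms of $q,\theta,\eta$, then every invariant measurable function $\psi$ with values in $[0,1]$ satisfies*
$$\mathbb E_P\psi\ge\kappa(\mathbb E_0\psi-\eta).$$

*Proof.* Let $\nu=(\nu_c)$ be the table of counts in the cells of $Q$. The likelihood ratio is a function of $\nu$, so $\bar\psi(\nu)=\mathbb E(\psi\mid\nu)$ is the same under both laws.

Given $\nu$, the indices falling in $Q$ form a uniform subset of each block of positions, with size given by the row sum. The values at the other indices are independent and uniform outside the corresponding sections of $Q$. Independently, the unordered values in $Q$ consist of iid uniform points in each column interval, with number given by the column sum. Thus $\bar\psi(\nu)$ depends only on the row and column sums of $\nu$.

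Write $\nu_c=\mu+z_c\sqrt\mu$. Call a possible table *typical* if $z_c^2\le N/\eta$ for all $c$. By Chebyshev's inequality, typical tables have null probability at least $1-\eta$.

The map $\nu\mapsto\nu'=\nu+\lfloor\theta\mu\rfloor g$ is injective and preserves row and column sums. For large $\mu$ it sends typical tables to nonnegative tables. Let $\pi_\mu$ be the Poisson mass function with mean $\mu$. The multinomial formula in each row gives
$$\frac{P(\nu')}{P_0(\nu)}=\prod_c\frac{\nu_c!}{\nu'_c!}(1+\theta g_c)^{\nu'_c}=\prod_c\frac{\pi_{\mu(1+\theta g_c)}(\nu'_c)}{\pi_\mu(\nu_c)}.$$
By Stirling's formula this is, uniformly over typical tables,
$$(1+o(1))\prod_c(1+\theta g_c)^{-1/2}\exp\Big\{\frac{z_c^2\,\theta g_c}{2(1+\theta g_c)}\Big\}.$$
Since $\sum g_c=0$, we have $\prod(1+\theta g_c)\le1$. Since $g_c\ge-1$, the product of the exponentials is at least $\sqrt\kappa$. So the ratio is at least $\kappa$ for large $\mu$. Summing $P(\nu')\bar\psi(\nu')\ge\kappa P_0(\nu)\bar\psi(\nu)$ over typical tables proves the lemma. ∎

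Note that $\kappa\to1$ as $\theta\to0$ with $q$ and $\eta$ fixed.

### 6.3 The cost of using few levels

**Lemma 6.3.** *Fix $q$, $\theta\in(0,1)$ and $\eta\in(0,1/6)$. Let $n,M\to\infty$ with $M\le n^{1/3}$ and $m\le(1-3\eta)M$. For every test with $m$ curves there is an alternative $P$ such that*
$$\rho(P)\ge(1-o(1))\,\theta(1-\eta)^2\,\frac{3q^2-q}{2(q+1)^2}\,\frac1{M^2},$$
$$P(\text{accept})\ge\kappa\Big\{\Big(1-\frac m{(1-3\eta)M}\Big)P_0(\text{accept})-\eta-o(1)\Big\}.$$
*The error terms do not depend on the test.*

*Proof.* Consider the integers $l$ for which $x_l=(l-\frac12)/M$ lies in $[\eta,1-\eta]$. For large $M$ there are $M'\ge(1-3\eta)M$ of them. For each, construct $Q_l$ and $P_l$ with
$$j_0=\lfloor nx_l\rfloor,\qquad p_0=\frac{j_0}n,\qquad a=\Big\lfloor\frac{(1-\eta)n}{(q+1)M}\Big\rfloor,\qquad v=\frac an.$$
Then $av\to\infty$, and (6) gives the bound on $\rho(P_l)$.

Let $(i,u)\in Q_l$ and $t=i/n$. The support of $g$ gives $|t+u-2p_0|\le(q+1)v\le(1-\eta)/M$. Also $(t+u)/2-\sqrt{tu}=O(M^{-2})$. For large $n$ it follows that
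$$|\sqrt{tu}-x_l|\le\frac{1-\eta/2}{2M}.$$
The resulting ranges $[W_l,W_l']$ for $iu$ are separated by gaps of at least $\eta^2n/M>2d$. So the corresponding intervals $\mathcal K_l$ are disjoint. Write $G_l$ for the corresponding events.

For a given sample, let $\psi_l$ be $\mathbf 1_{G_l}$ times the probability that the test accepts without requesting a level with $k\in\mathcal K_l$. This function is invariant. To see this, fix the test's randomness and two equivalent samples in $G_l$. By Lemma 6.1 and induction on the requests, the two runs agree until a level with $k\in\mathcal K_l$ is requested.

Each run meets at most $m$ of the intervals. Hence
$$\sum_l\mathbb E_0\psi_l\ge(M'-m)\,P_0(\{\text{accept}\}\cap G_0).$$
Choose $l$ with the largest term and apply Lemma 6.2. ∎

*Proof of Theorem 3.3(b).* Given $c<3/2$, choose $q$ large, $\theta$ near 1 and $\eta$ small, so that
$$\theta(1-\eta)^2(1-6\eta)^2\,\frac{3q^2-q}{2(q+1)^2}>c.$$
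Apply Lemma 6.3 with $M=\lceil m/(1-6\eta)\rceil$. Then $\rho(P)\ge c/m^2$ for large $n$, and $1-m/((1-3\eta)M)\ge3\eta$. Either the type I error exceeds $1/3$, or $P(\text{accept})\ge\kappa(\eta-o(1))$. So we may take $\alpha=\kappa\eta/2$. ∎

*Proof of the lower bound in Theorem 3.2.* Let the $U_i$ be iid with density $1+s$ on $(0,\frac12)$ and $1-s$ on $(\frac12,1)$. Then $\rho=s/2$, and the $\chi^2$-divergence from $P_0$ is $(1+s^2)^n-1$. Every test therefore has risk at least $1-\frac12(e^{ns^2}-1)^{1/2}$ at distance $s/2$. This gives $\varepsilon^B_\alpha\ge c_\alpha n^{-1/2}$.

It remains to bound $m^2\varepsilon$ from below, where $\varepsilon=\varepsilon^B_\alpha(n,m)$ and $m<\infty$. Suppose that $m^2\varepsilon\to0$ along a sequence. The previous bound forces $n\to\infty$. Put $M=\lfloor m^{1/2}\varepsilon^{-1/4}\rfloor$. Then $M/m\to\infty$, $M^2\varepsilon\to0$ and $M=o(n^{1/4})$.

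Take $q=1$, and choose $\eta$ and then $\theta$ so that $\kappa-\eta>\alpha$. By Lemma 6.3, every test with $m$ curves has risk at distance $2\varepsilon$ at least
$$1-P_0(\text{accept})+\kappa P_0(\text{accept})-\eta-o(1)\ge\kappa-\eta-o(1).$$
This contradicts the definition of $\varepsilon$. ∎

### 6.4 Hiding from all statistics

*Proof of the lower bound in Theorem 3.1.* By Theorem 3.2, it suffices to bound $n^{1/3}\varepsilon$ from below, where $\varepsilon=\varepsilon^D_\alpha(n,\infty)>0$. Suppose that $n^{1/3}\varepsilon\to0$ along a sequence, on which necessarily $n\to\infty$. Choose $\omega\to0$ so slowly that $\omega\ge1/\log n$ and $\omega^3n^{-1/3}/\varepsilon\to\infty$.

Fix $q=1$ and $\eta,\theta$ with $\kappa-\eta>\alpha$. Construct $P$ with
$$j_0=\lfloor\omega n^{2/3}\rfloor,\qquad a=\lfloor\omega j_0\rfloor,\qquad p_0=\tfrac34,\qquad v=\omega.$$
Then $av\to\infty$, and (6) gives $\rho(P)\ge2\varepsilon$ for large $n$. Put $k_0=\lfloor3j_0/4\rfloor$. Since $d=o(\omega j_0)$, we may choose $W,W'$ so that every $k\in\mathcal K$ equals $k_0+O(\omega j_0)$.

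Lemma 6.1 handles the levels with $k\notin\mathcal K$. Consider any $\beta$ with $k\in\mathcal K$. For $p\le1/2$ the value $\hat B_n^\beta(p)$ is invariant, because $Q\subset\{u>1/2\}$. On $G$ we have $H(2j_0,\frac12)\ge j_0-d>k$, so $J_k(p)<2j_0$ for $p>1/2$. For such $p$, both $n\hat B_n^\beta(p)$ and $nB_0^\beta(p)$ lie in $[0,2j_0]$. Thus on $G$,

$$n|\hat B_n^\beta(p)-B_0^\beta(p)|\le2j_0\qquad\text{for }p>1/2.\tag{7}$$

Put $p_1=j_0/n$. Let $G'$ be the event that $G$ holds and

$$n|\hat B_n^\beta(p_1)-B_0^\beta(p_1)|>2j_0\qquad\text{for all }\beta\text{ with }k\in\mathcal K.\tag{8}$$

This event is invariant. By (7) and (8), on $G'$ the suprema at these levels may be restricted to $p\le1/2$. So equivalent samples in $G'$ have *the same statistic at every level* $\beta\in(0,1]$.

We claim that $P_0(G')\to1$. Let $Z_k=p_1I_k(p_1)-k$. Under $P_0$ this is a random walk whose steps have mean zero, variance $1-p_1$ and uniformly bounded fourth moments. For $k\in\mathcal K$ we have $\beta<p_1$, and on $G$ also $H(n,p_1)\ge j_0-d>k$. So (1) gives
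$$np_1\big(\hat B_n^\beta(p_1)-B_0^\beta(p_1)\big)=Z_{k+1}+(k+1-\beta n)(1-p_1).$$
On $G$, condition (8) therefore holds as soon as
$$\min_{k\in\mathcal K}|Z_{k+1}|>2j_0^2/n+\tfrac32.$$
The right side is at most $2\omega^{3/2}\sqrt{j_0}+\frac32=o(\sqrt{j_0})$. By Lyapunov's central limit theorem, $Z_{k_0}/\sqrt{k_0}$ converges in law to a standard normal variable. By Kolmogorov's maximal inequality,
$$\max_{k\in\mathcal K}|Z_{k+1}-Z_{k_0}|=O_{P_0}(\sqrt{\omega j_0})=o_{P_0}(\sqrt{j_0}).$$
This proves the claim.

Now take any test based on $(\hat D_n^\beta)_{0<\beta\le1}$. Its conditional acceptance probability given the sample, multiplied by $\mathbf 1_{G'}$, is invariant. Lemma 6.2 gives
$$P(\text{accept})\ge\kappa\big(P_0(\text{accept})-\eta-o(1)\big).$$
Its risk at distance $2\varepsilon$ is thus at least $\kappa-\eta-o(1)$, which eventually exceeds $\alpha$. This is a contradiction. ∎

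## 7 Discussion and Concluding Remarks

Combining sorting levels does improve the bubble sort test. The worst-case detectable distance falls quadratically in the number of levels, and levels equally spaced in $\sqrt\beta$ attain the optimal constant. For the statistics of [1] the improvement ends at $n^{-1/3}$. For the curves it continues to $n^{-1/2}$, the rate available from the raw data. The alternatives behind the terms $m^{-2}$ and $n^{-1/3}$ have average cdf exactly $F_0$, so both obstructions concern the order of the data.

These results have a definite scope. The distance $\rho$ measures changes in distribution along the sample, and it does not measure stationary serial dependence. The $n^{-1/3}$ barrier concerns the unweighted, left-to-right statistic of [1]. Our thresholds were chosen for the proofs, and in practice they should be calibrated by simulation under $H_0$.

Two questions remain. The statistic test attains the constant $3/2$ by a random shift, while the fixed levels of Remark 5.4 are only shown to attain the right order. We do not know whether fixed levels can attain the constant using statistics alone. It would also be useful to know whether a reweighted statistic, evaluated at $O(n^{1/4})$ fixed levels, attains the rate $n^{-1/2}$.
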